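# Asymptotic Stability Has a Certificate in the Simplicial Bernstein Basis for One Critical Mode, but Not Always for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative polynomial with an isolated zero may have no certificate in the simplicial Bernstein basis. This paper determines for which linearizations the freedom to choose a Lyapunov function always removes this obstacle. An asymptotically stable equilibrium of a polynomial vector field has a polynomial Lyapunov function certified by subdivision if its linearization has at most one critical mode (a zero eigenvalue or an imaginary pair, counted with multiplicity). Every other real matrix with spectrum in the closed left half-plane is the linearization of a field that has a local polynomial Lyapunov function, but no certified piecewise polynomial one of any degree on any triangulation. The smallest dimensions and degrees of such fields are determined. In one planar family, a certificate exists exactly when a parameter is rational.

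## 1 Introduction

Certificates in the Bernstein basis, and the related certificates of Handelman, turn the search for a polynomial or piecewise polynomial Lyapunov function into a linear program [4, 8, 11]. A polynomial that is positive on a simplex always has such a certificate after subdivision [10]. However, a Lyapunov function and its derivative vanish at the equilibrium.

Polynomials with zeros that can be certified on a fixed simplex by degree elevation were characterized in [6]. Sloth [16] gave a quartic sum of squares with a single zero that no subdivision can certify. That example concerns one prescribed polynomial. In stability analysis only the vector field is prescribed, and an inconvenient Lyapunov function can be replaced. Can a vector field have polynomial Lyapunov functions while none can be certified? This question does not seem to have been considered for the Bernstein basis. Its analogue for sums of squares is studied in [2].

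The closest earlier results concern the existence of the function itself. Polynomial Lyapunov functions exist on bounded regions under exponential stability [15], and rational stability is considered in [12]. The local theory for one zero eigenvalue or one imaginary pair goes back to Lyapunov [14]. Asymptotically stable fields with no polynomial Lyapunov function are given in [3, 1, 13]. By [17, Theorem 10.6], a local one always exists for asymptotically stable planar quadratic fields, and this degree is sharp. In contrast, every counterexample below has a local polynomial Lyapunov function.

This paper proves four results on polynomial vector fields.

1. If an asymptotically stable equilibrium has at most one critical mode, then a certified polynomial Lyapunov function exists on every convex polytope around it in its region of attraction (Theorem 1).
2. Every linearization with two or more critical modes and no unstable eigenvalue admits a counterexample. This holds locally, even if piecewise polynomials and degree elevation are allowed (Theorem 2).
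3. Counterexamples of dimension $n$ and degree at most $k$ exist exactly when $n,k\ge2$ and $(n,k)\ne(2,2)$ (Theorem 3).
4. In a family of planar quintic fields with sum of squares Lyapunov certificates, a Bernstein certificate exists exactly for rational values of the parameter (Theorem 4).

Section 2 fixes the definitions. The converse theorem is proved in Section 3 and the counterexamples are given in Section 4. Both use lemmas from Appendix A.

## 2 Preliminaries

Simplices in $\mathbb R^n$ are $n$-dimensional, triangulations are finite, and $K$ denotes a convex polytope with the origin in its interior. If $\lambda_0,\dots,\lambda_n$ are the barycentric coordinates of a simplex $\triangle$ and $d\ge\deg P$, then the Bernstein coefficients of $P\in\mathbb R[X]$ are defined by
$$P=\sum_{|\alpha|=d}b_\alpha\binom d\alpha\lambda^\alpha .\tag{1}$$

**Definition 1 (Certificate).** The polynomial $P$ is *certified on $\triangle$ in degree $d$* if all $b_\alpha\ge0$. It is *certified on $\triangle$* if this holds for some $d$.

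An affine function that is nonnegative on $\triangle$ is a nonnegative combination of the $\lambda_i$, and $\sum\lambda_i=1$. Hence $P$ is certified in degree $d$ exactly when it is a nonnegative combination of products of at most $d$ such affine functions. In particular, certificates can be added, multiplied, and restricted to smaller simplices. Handelman certificates on polytopes and nonnegative tensor product Bernstein coefficients on boxes give certificates after triangulation.

Let $f$ be a polynomial vector field with $f(0)=0$, and write $L_fV=\nabla V\cdot f$. A *polynomial Lyapunov function* is a polynomial $V$ with $V(0)=0$ such that $V$ and $-L_fV$ are positive on a punctured neighborhood of the origin.

**Definition 2 (Bernstein Lyapunov Function).** A continuous function $V:K\to\mathbb R$ with $V(0)=0$ is a *Bernstein Lyapunov function* if $K$ has a triangulation such that, for each of its simplices $\triangle$,

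- $V$ agrees on $\triangle$ with a polynomial $V_\triangle$, and
- $V_\triangle$ and $W_\triangle=-L_fV_\triangle$ are certified on $\triangle$ and positive on $\triangle\setminus\{0\}$.

We say that $f$ *has* a Bernstein Lyapunov function if it has one on some $K$.

Such a function is nonincreasing along trajectories in $K$. Indeed, trajectories are analytic, so a compact time interval splits into finitely many intervals, each spent in one simplex.

It also restricts to a Bernstein Lyapunov function on every linear subspace $S$ invariant under $f$. To see this, triangulate the subdivision of $K\cap S$ into the cells $\triangle\cap S$, and restrict the products of affine functions.

**Definition 3 (Critical Modes).** The number $\nu(A)$ of *critical modes* of a real matrix $A$ is the number of its eigenvalues in $\{i\omega:\omega\ge0\}$, counted with algebraic multiplicity.

Three standard facts are used.

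- If $Df(0)=J\oplus B$ in coordinates $(u,z)$, where $J$ has imaginary spectrum and $B$ is Hurwitz, then there is a locally invariant $C^3$ graph $z=\varphi(u)=O(|u|^2)$, called a center manifold [7].
- A polynomial that is positive on a punctured neighborhood of $0$ is at least $c|X|^b$ near $0$, for some $b,c>0$. This is the Łojasiewicz inequality [5].
- An asymptotically stable equilibrium in the plane has index $1$ [9].

Finally, put $\delta_sX=(sX_1,s^2X_2,\dots,s^2X_n)$. For $P\ne0$, define its *weight* $m$ and its *initial part* $P^*\neq0$ by
$$P(\delta_sX)=s^mP^*(X)+O(s^{m+1}).$$
For a simplex, put $C(\triangle)=\{X:\lambda_i^*(X)>0\text{ for all }i\}$. Lemma 3 expresses the obstruction of [16] in these terms. The next example shows how a change of Lyapunov function can avoid it.

**Example 1.** Let $\dot x=-x^3$ and $\dot y=-y+x^2$. For $V=(x^2+y^2)/2$ we get $W=-\dot V=x^4-x^2y+y^2$. Here $W^*=W$, and $y\,\partial_yW<0$ at $(1,1/4)$. By Lemma 3, no triangulation certifies $W$. On the other hand,
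$$V=x^2(1+y)+\tfrac12y^2\qquad\text{gives}\qquad -\dot V=x^4(1+2y)+y^2 .$$
Both are certified on any triangulation of $[-1/4,1/4]^2$ whose triangles do not cross the axes.

## 3 Converse Theorem

The repair made in Example 1 is always possible when there is at most one critical mode.

**Theorem 1.** *Let the origin be an asymptotically stable equilibrium of a polynomial vector field $f$ with $\nu(Df(0))\le1$. Let $K$ lie in the region of attraction. Then a single polynomial $V$ is a Bernstein Lyapunov function on $K$. Neither $V$ nor $-L_fV$ needs degree elevation.*

For $\nu=0$ this is essentially a combination of [15] and [10]. The second step of the proof adapts the weighted approximation in [15].

*Proof.* Write $A=Df(0)$ and $L=L_f=L_0+L_1+\cdots$, where $L_j$ raises degrees by $j$.

**Step 1: a local function.** If $\nu(A)=0$, then $A$ is Hurwitz. Let $V_0$ be a quadratic Lyapunov function for $\dot X=AX$, and put $W_0=-LV_0$ and $m=2$.

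If $\nu(A)=1$, choose linear coordinates $X=(u,z)$ with $A=J\oplus B$. Here $B$ is Hurwitz, and $J$ is either zero on $\mathbb R$ or a generator of rotations on $\mathbb R^2$. The variable $z$ may be absent. Lemma 4 gives a polynomial $I$, an integer $q\ge1$ and $a>0$ with
$$I=|u|^2+O(|X|^3),\qquad LI=-a|u|^{2q+2}+O(|X|^{2q+3}).$$

Put $k=q+1$ and $m=2k+2q$. The form
$$R_0(z)=\int_0^\infty|e^{tB}z|^{2k}\,dt$$
is positive definite in $z$, and $L_0R_0=-|z|^{2k}$. For $j=1,\dots,2q$ we construct a form $R_j$ of degree $2k+j$, all of whose monomials have degree at least $2k-j$ in $z$, by solving
$$L_0R_j=-\sum_{l=1}^jL_lR_{j-l}.$$
Each $L_l$ lowers the degree in $z$ by at most one. By induction, the monomials on the right therefore have degree at least $2k-j\ge2$ in $z$. The operator $L_0$ preserves the degrees in $u$ and in $z$. It is invertible when the latter is positive, since its eigenvalues then have negative real part. Thus $R_j$ exists.

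Set $V_0=I^k+R_0+\dots+R_{2q}$ and $W_0=-LV_0$. Then
$$V_0=|u|^{2k}+R_0(z)+O(|X|^{2k+1}),\qquad W_0=|z|^{2k}+ka|u|^m+O(|X|^{m+1}).\tag{2}$$
For both values of $\nu(A)$, the number $m$ is even and $V_0,W_0\ge c|X|^m$ near $0$ for some $c>0$.

**Step 2: extension to $K$.** Choose a smooth function $W_1$ that equals $W_0$ near $0$ and is positive elsewhere. Let $\phi_t$ be the flow. On the region of attraction put
$$V_1(X)=\int_0^\infty W_1(\phi_tX)\,dt .$$
By asymptotic stability, $V_1=V_0$ near $0$. Near any other point of the region,
$$V_1=\int_0^TW_1\circ\phi_t\,dt+V_0\circ\phi_T$$
for a fixed large $T$. Thus $V_1$ is smooth and $LV_1=-W_1$. Moreover, $V_1,W_1\ge c'|X|^m$ on $K$ for some $c'>0$.

The function $(V_1-V_0)/|X|^{m+2}$ is smooth. Approximate it and its gradient within $\eta$ on $K$ by a polynomial $\pi$, and put
$$V=V_0+|X|^{m+2}\pi,\qquad W=-LV.$$
Since $|f(X)|=O(|X|)$, we have $|V-V_1|+|W-W_1|\le C\eta|X|^{m+2}$ on $K$, with $C$ independent of $\eta$. For small $\eta$, both $V$ and $W$ are positive on $K\setminus\{0\}$. They agree with $V_0$ and $W_0$ up to $O(|X|^{m+2})$.

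**Step 3: the certificate.** By compactness and Lemma 1(ii), it suffices to certify $V$ and $W$, in their own degrees, near each point of $K$. Lemma 1(i) does this in every case except for $W$ at the origin when $\nu(A)=1$. In that case (2) gives
$$W=|z|^{2k}\bigl(1-|z|^{2q}\bigr)+G,\qquad G=|z|^m+ka|u|^m+O(|X|^{m+1}).$$
Lemma 1(i) applies to $G$ and to $1-|z|^{2q}$. The polynomial $|z|^2$ is certified in degree $2$ on every simplex that crosses no hyperplane $z_i=0$. Both summands have degree at most $\deg W$, because $\deg W\ge m$. A common refinement near $0$ therefore certifies $W$ in degree $\deg W$. ∎

## 4 Counterexamples

No further linearization can be admitted in Theorem 1, even if a polynomial Lyapunov function is assumed to exist.

**Theorem 2.** *Let $A$ be a real matrix with no eigenvalue of positive real part and with $\nu(A)\ge2$. There is a polynomial vector field $f$ with $f(0)=0$ and $Df(0)=A$ that has a polynomial Lyapunov function but no Bernstein Lyapunov function.*

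*Proof.* The real Jordan form gives an invariant subspace $S$ on which $A$ acts in one of two ways:
$$\text{(a)}\ \ (u,v)\mapsto(i\omega_1u,\ i\omega_2v),\qquad\qquad\text{(b)}\ \ (u,v)\mapsto(i\omega u+v,\ i\omega v).$$
A coordinate is real if its frequency is zero, and complex otherwise. We first construct a counterexample $g$ on $S$.

**Case (a).** With $X=(u,v)$, put
$$g(X)=AX-h(X)X,\qquad h=(|v|^2-|u|^4)^2+|u|^{10}.$$
The derivative of $|X|^2$ is $-2h|X|^2$, so $|X|^2$ is a Lyapunov function.

Suppose that $V$ is a Bernstein Lyapunov function. Take a small ball around $0$ that meets only simplices and facet hyperplanes containing $0$. Shrink it so that Lemma 2 holds for the corresponding $V_\triangle$ and $W_\triangle$, with a common constant $D$. Off these hyperplanes, $W=-L_gV$ and $\mathcal EV=X\cdot\nabla V$ are defined.

Let $X$ lie in the ball and on none of the hyperplanes. By analyticity, the same holds for $X_t=e^{tA}X$, except at a discrete set of times. Since $h(X_t)=h(X)$ and $V$ is bounded,
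$$\int_0^TW(X_t)\,dt=h(X)\int_0^T(\mathcal EV)(X_t)\,dt+O(1)\qquad(T\to\infty).$$
The same identity holds for $X/2$. Lemma 2 gives
$$W(X_t/2)\le W(X_t),\qquad(\mathcal EV)(X_t)\le DV(X_t),\qquad(\mathcal EV)(X_t/2)\ge2^{-D-1}V(X_t).$$
It follows that
$$\bigl(2^{-D-1}h(X/2)-Dh(X)\bigr)\int_0^TV(X_t)\,dt$$
is bounded above. The integral tends to infinity, since $|X_t|=|X|$. Hence $h(X/2)\le2^{D+1}D\,h(X)$, and by continuity this holds throughout the ball. For $X=(s,s^2)$, however, $h(X)=s^{10}$ and $h(X/2)\ge(3/16)^2s^8$. This is a contradiction as $s\to0$.

**Case (b).** Put $w=v-|u|^2u$ and $H=|w|^2+|u|^8$. Define $g$ by
$$\dot u=i\omega u+w-Hu,\qquad\dot w=i\omega w-4|u|^6u-4Hw .$$
In the coordinates $X=(u,v)$ this field is polynomial and has linear part (b). Since $\dot H=-8H^2$, the polynomial $H$ is a Lyapunov function.

Suppose that $V$ is a Bernstein Lyapunov function. Put $\bar V(X)=\max_\theta V(e^{i\theta}X)$ if $\omega>0$, and $\bar V=V$ if $\omega=0$. The field $g_0=g-i\omega X$ commutes with the rotations $e^{i\omega t}$. Thus $\bar V$ is nonincreasing along $g_0$ near $0$. By Lemma 2,
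$$\bar V(\tau X)<\bar V(X)\qquad\text{for small }X\ne0\text{ and }0<\tau<1 .$$
It therefore suffices to find trajectories of $g_0$, arbitrarily close to $0$, that run from a point $\tau p$ to $p\neq0$.

The plane of real $(u,v)$ is invariant under $g_0$. We use Lyapunov's generalized polar coordinates on it. Let $(\xi(\theta),\eta(\theta))$ solve $\xi'=\eta$, $\eta'=-4\xi^7$ on the oval $\eta^2+\xi^8=1$, and let $\Theta$ be its period. With $u=r\xi(\theta)$ and $w=r^4\eta(\theta)$, we have $H=r^8$, and $g_0$ becomes
$$\dot r=-r^9,\qquad\dot\theta=r^3 .$$
Hence $F=\theta-1/(5r^5)$ is constant modulo $\Theta$ along trajectories.

Let $p$ be the point $(u,v)=(s,s^3)$, at which $r=s$. For $1/4\le\tau\le1/2$, the point $\tau p$ has $u=\tau s$ and $w=(\tau-\tau^3)s^3$. Its radial coordinate is
$$r(\tau)=(\tau-\tau^3)^{1/4}s^{3/4}(1+o(1))\qquad(s\to0^+),$$
uniformly in $\tau$. Thus $r(\tau)>s$ for small $s$, and $r(1/4)^{-5}-r(1/2)^{-5}\to\infty$.

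The segment of points $\tau p$ stays in the quadrant $u,w>0$, so $\theta$ varies on it by less than $\Theta$. By the intermediate value theorem, for small $s$ some $\tau\in[1/4,1/2]$ satisfies $F(\tau p)\equiv F(p)\pmod\Theta$. The trajectory from $\tau p$ reaches $r=s$ at a positive time, and it is then at $p$. It stays in the small set $r\le r(\tau)$. This is the required contradiction.

**Extension to $\mathbb R^n$.** Choose a chain of $A$-invariant subspaces from $S$ to $\mathbb R^n$ such that $A$ acts on each successive quotient as multiplication by a real or complex number. At one step of the chain,
$$A(X,z)=(AX+Mz,\ \mu z),\qquad\operatorname{Re}\mu\le0,$$
where $M$ is real linear. Let $g$ be the field constructed so far, and let $U$ be a polynomial Lyapunov function for it. Extend $g$ by
$$\dot X=g(X)+Mz,\qquad\dot z=\mu z-|z|^2z .$$
By the Łojasiewicz inequality, there are $b,c,C>0$ such that, near $0$,
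$$\frac d{dt}\bigl(U^N+|z|^2\bigr)\le NU^{N-1}\bigl(-c|X|^b+C|z|\bigr)-2|z|^4 .$$
Where $2C|z|\le c|X|^b$, this is negative except at the origin. Elsewhere $z\ne0$ and $U=O(|z|^{2/b})$, so the first term is at most $o(|z|^4)$ for a large fixed $N$. Hence $U^N+|z|^2$ is a polynomial Lyapunov function.

The field obtained at the end of the chain has linear part $A$ and restricts to the original $g$ on $S$. A Bernstein Lyapunov function for it would restrict to one for $g$. ∎

The next theorem gives the smallest counterexamples. They are built from
$$H=\tfrac12y^2-x^2y+\tfrac34x^4,$$
which has the same form as the terms $18X_1^2-12X_1X_2^2+30X_2^4$ of the polynomial in [16]. The dynamics force the initial part of any Bernstein Lyapunov function to be a power of $H$, up to a constant factor. The idea of forcing a leading term to be a first integral comes from [3, 1].

**Theorem 3.** *For integers $n,k\ge1$, the following are equivalent.*

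1. *Every polynomial vector field on $\mathbb R^n$ of degree at most $k$ that has a polynomial Lyapunov function has a Bernstein Lyapunov function.*
2. *$n=1$, or $k=1$, or $(n,k)=(2,2)$.*

*Proof.* **The positive cases.** By Theorem 1, it suffices to show that asymptotic stability implies $\nu(A)\le1$, where $A=Df(0)$. This is clear if $n=1$ or $k=1$. For $(n,k)=(2,2)$ we must exclude nilpotent $A$, as is also done in [17].

If $A=0$, the cubic form $xf_2-yf_1$ vanishes on a line. That line is invariant and carries an equation $\dot\xi=c\xi^2$, which is not asymptotically stable.

Otherwise we may write $f=(y+Q_1,Q_2)$ with quadratic forms $Q_1,Q_2$. If $Q_2(1,0)=0$, the same argument applies to the $x$-axis. If $Q_2(1,0)\ne0$, then $f_2=Q_2(1,0)x^2+O(x^3)$ on the curve $f_1=0$. Thus $f$ omits one of the two vertical directions near $0$. Its index is $0$, which is impossible.

**The examples.** It remains to treat $(n,k)=(2,3)$ and $(3,2)$, since further equations $\dot X_j=-X_j$ can be appended. Consider
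$$\dot x=y-x^2+2xy-3x^3,\qquad\dot y=2xy-3x^3,\tag{3}$$
which is $\dot x=H_y-H_x$, $\dot y=-H_x$, and
$$\dot x=y-x^2+2xy-3xz,\qquad\dot y=2xy-3xz,\qquad\dot z=-z+x^2+2xy-2xz .\tag{4}$$

**Polynomial Lyapunov functions exist.** Put
$$w=y-x^2,\qquad G=x^3-2xw,\qquad N=x^6+x^2w^2+w^4 .$$
Then $H=w^2/2+x^4/4$, and (3) reads $\dot x=w-G$, $\dot w=-x^3+2xG$. In particular $\dot H=-G^2$. Let
$$U=H+\tfrac16x^3w-xw^3=H(1+o(1)).$$
Each of $x^3$, $xw$, $w^2$ and $G$ is $O(\sqrt N)$. Therefore
$$-\dot U=x^2\bigl(\tfrac76x^4-4x^2w+\tfrac72w^2\bigr)+w^4+o(N)\ge cN$$
near $0$ for some $c>0$, because $\frac76\cdot\frac72>4$.

With $e=z-x^2$, system (4) reads
$$\dot x=w-G-3xe,\qquad\dot w=-x^3+2xG-3xe+6x^2e,\qquad\dot e=-e+2xG-2xe+6x^2e .$$
Since $x\,\partial_xU$ and $x\,\partial_wU$ are $O(\sqrt N)$, for each fixed $M>0$ we have
$$\frac d{dt}(U+Me^2)\le-cN+C\sqrt N\,|e|-2Me^2+o(N+e^2),$$
with $c$ and $C$ independent of $M$. Thus $U+Me^2$ is a Lyapunov function for (4) when $8cM>C^2$.

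**Bernstein Lyapunov functions do not exist.** Suppose that $V$ is one. For (3), put $v=V$ and $\iota(x,y)=(x,y)$.

For (4), take a center manifold $z=\varphi(x,y)$. Its quadratic part $\varphi_2$ satisfies $y\,\partial_x\varphi_2=-\varphi_2+x^2+2xy$, whose only solution is $x^2$. Hence $\varphi=x^2+O(|(x,y)|^3)$. Put $v(x,y)=V(x,y,\varphi(x,y))$ and $\iota(x,y)=(x,y,x^2)$.

In both cases $v$ is nonincreasing along a planar flow. After the substitution $(x,y)=\delta_sp$ and the change to time $st$, the field of this flow is
$$(H_y,-H_x)+O(s),\tag{5}$$
uniformly for $p$ in compact sets.

Consider the simplices for which $\Omega_\triangle=\iota^{-1}(C(\triangle))$ is nonempty. By Lemma 3(i), these sets are disjoint, open and invariant under $\delta_s$. Their union $\Omega$ contains the complement of finitely many curves of the form $x=0$ or $y=\gamma x^2$. We claim that $V_\triangle^*$ depends only on $(x,y)$ and that
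$$y\,\partial_yV^*_\triangle\ge0\quad\text{on }\Omega_\triangle.\tag{6}$$

For (3), this is Lemma 3(ii). For (4), the operator $L_f$ equals $-(z-x^2)\partial_z$ plus terms that raise the weight. If $\partial_zV_\triangle^*\ne0$, then $W^*_\triangle=(z-x^2)\partial_zV^*_\triangle$. This vanishes on $\iota(\Omega_\triangle)\subset C(\triangle)$, contrary to Lemma 3(ii). So $\partial_zV_\triangle^*=0$, and Lemma 3(ii) again gives (6).

Let $m$ be the least weight of these $V_\triangle$. By Lemma 3(i), the functions $s^{-m}v\circ\delta_s$ converge locally uniformly on $\Omega$. On $\Omega_\triangle$, the limit $v^*$ is $V^*_\triangle>0$ if $V_\triangle$ has weight $m$, and is zero otherwise.

Let $p,p'\in\Omega$ satisfy $H(p)=H(p')>0$. Each positive level set of $H$ is a single periodic orbit of $(H_y,-H_x)$. By (5), the planar flow takes $\delta_sp$ forward to a point $\delta_sp_s'$ with $p_s'\to p'$. Hence $v^*(p')\le v^*(p)$, and equality follows by symmetry.

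Since $v^*\circ\delta_s=s^mv^*$, we obtain $v^*=c_0H^{m/4}$ on $\Omega\setminus\{0\}$, with $c_0>0$. All the $V_\triangle$ under consideration therefore have weight $m$, and (6) gives $yH_y\ge0$ on the dense set $\Omega$. This is false, since $yH_y=y(y-x^2)<0$ for $0<y<x^2$. ∎

System (3) remains a counterexample after any polynomial terms of degree five or more are added. Such terms do not affect (5), and they change $\dot U$ only by $O\bigl((|w|+|x|^3)(|x|^5+|w|^5)\bigr)=o(N)$.

The last example shows that the fields with a Bernstein Lyapunov function cannot be described by a semialgebraic condition on their coefficients. An irrational parameter is used in [3, Proposition 5.2] to exclude polynomial Lyapunov functions altogether. Here a quartic one exists for every parameter.

**Theorem 4.** *For $a>0$, consider*
$$\dot x=-ax(x^4-y^2),\qquad\dot y=y(x^4-y^2)-y^5 .$$
*The function $U=x^4/(4a)+y^2/2$ satisfies $-\dot U=(x^4-y^2)^2+y^6$, so the origin is globally asymptotically stable. A Bernstein Lyapunov function exists if and only if $a$ is rational. If $a=j/i$ in lowest terms, then every Bernstein Lyapunov function has a piece of degree at least $i+j$.*

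*Proof.* Write
$$L_f=(x^4-y^2)\Lambda-y^5\partial_y,\qquad\Lambda=-ax\,\partial_x+y\,\partial_y .$$
The formula for $\dot U$ follows from $\Lambda U=y^2-x^4$. The first term of $L_f$ raises the weight by $4$, and the second raises it by $8$.

Let $V$ be a Bernstein Lyapunov function. By Lemma 3(i), $(1,1)\in C(\triangle)$ for some $\triangle$. If $\Lambda V_\triangle^*\ne0$, then $W^*_\triangle=-(x^4-y^2)\Lambda V^*_\triangle$ vanishes at $(1,1)$, contrary to Lemma 3(ii). Hence every monomial $x^\beta y^\gamma$ of $V_\triangle^*$ satisfies $a\beta=\gamma$. Such a monomial is nonconstant, since $0\in\triangle$ and $V(0)=0$. This proves that $a$ is rational and gives the degree bound.

Conversely, let $a=j/i$ with positive integers $i,j$, and let $r=i+j+2$. For a large integer $N$, put
$$V=x^{2i}y^{2j}+\sum_{l=0}^{r-1}\left(\frac{x^{4(N-l)}y^{2l}}{4a(N-l)-2l}+\frac{x^{4l}y^{2(N-l)}}{2(N-l)-4al}\right).$$
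All coefficients are positive, all exponents are even, and $V>0$ away from the origin. The operator $\Lambda$ annihilates the first term, and the remaining terms telescope:
$$-(x^4-y^2)\Lambda V=x^{4N+4}+y^{2N+2}-x^{4(N+1-r)}y^{2r}-x^{4r}y^{2(N+1-r)}.$$
For large $N$, both negative terms are divisible by $x^{2i}y^{2j+4}$. Consequently
$$-L_fV=x^{4N+4}+y^{2N+2}+x^{2i}y^{2j+4}(2j-M_1-M_2)+Q,$$
where $M_1,M_2$ are monomials in $x^2,y^2$, and $Q$ is a polynomial in $x^2,y^2$ with nonnegative coefficients.

Triangulate $[-1,1]^2$ without crossing the axes. On each triangle, $|x|$, $|y|$, $1-|x|$ and $1-|y|$ are nonnegative affine functions. Repeated use of $1-\xi\eta=(1-\xi)+\xi(1-\eta)$ certifies $1-M_1$ and $1-M_2$. Since $2j\ge2$, both $V$ and $-L_fV$ are certified, and both are positive away from the origin. ∎

## A Useful Results

**Lemma 1.**

*(i) Suppose that the lowest nonzero form in the Taylor expansion of $P$ at $p$ is positive definite, or is a positive constant. Then a neighborhood of $p$ is covered by finitely many simplices on which $P$ is certified in degree $\deg P$.*

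*(ii) Given finitely many finite covers of a polytope by simplices, the polytope has a triangulation each of whose simplices lies in a member of every cover.*

*Proof.* (i) Assume $p=0$, and write $P=P_m+\dots+P_d$ as a sum of forms, with $P_m$ the lowest one. Cover $\mathbb R^n$ by finitely many simplicial cones with unit generators $v_1,\dots,v_n$. Take the cones so narrow that the symmetric multilinear form of $P_m$ is positive on every $m$-tuple of generators of one cone. On the simplex with vertices $0,\varepsilon v_1,\dots,\varepsilon v_n$,
$$P=\sum_{j=m}^d\varepsilon^jP_j(\lambda_1v_1+\dots+\lambda_nv_n)(\lambda_0+\dots+\lambda_n)^{d-j}.$$
Only monomials $\lambda^\alpha$ with $\alpha_0\le d-m$ occur. Each of them has a positive coefficient in the term $j=m$, which dominates for small $\varepsilon$.

(ii) Cut the polytope by all facet hyperplanes of all the simplices, and take the barycentric subdivision of the resulting complex. ∎

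**Lemma 2.** *Let $P$ be certified on a simplex $\triangle$ containing $0$, with $P(0)=0$, and put $\mathcal EP=X\cdot\nabla P$. There is $D>0$ such that, for $X\in\triangle$ near $0$ and $0<\tau\le1$,*
$$\tfrac12P(X)\le\mathcal EP(X)\le DP(X),\qquad\tau^DP(X)\le P(\tau X)\le\tau^{1/2}P(X).$$

*Proof.* We have $\mathcal E\lambda_i=\lambda_i-\lambda_i(0)$. This equals $\lambda_i$ if $\lambda_i(0)=0$, and is $O(|X|)\lambda_i$ otherwise. Every term of (1) with $b_\alpha>0$ vanishes at $0$, so it has $j$ factors of the first kind for some $1\le j\le d$. Thus $\mathcal E\lambda^\alpha=(j+O(|X|))\lambda^\alpha$. Summing gives the first pair of inequalities with $D=d+1$. Integration along rays gives the second pair. ∎

**Lemma 3.**

*(i) If $p\in C(\triangle)$, then $\delta_sp'$ is interior to $\triangle$ for all $p'$ near $p$ and all small $s>0$. For a triangulation of $K$, the sets $C(\triangle)$ are open, pairwise disjoint and invariant under $\delta_s$ for $s>0$. They cover the complement of finitely many hyperplanes, each of the form $X_1=0$ or $\ell(X_2,\dots,X_n)=0$ with $\ell$ linear.*

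*(ii) If $P\ne0$ is certified on $\triangle$, then*
$$P^*>0\qquad\text{and}\qquad\sum_{i=2}^nX_i\,\partial_iP^*\ge0\qquad\text{on }C(\triangle).$$

*Proof.* Each $\lambda_i^*$ is a nonzero constant, a nonzero multiple of $X_1$, or a nonzero linear form in $X_2,\dots,X_n$.

(i) Openness and invariance are immediate. If $m_i$ is the weight of $\lambda_i$, then
$$\lambda_i(\delta_sp')=s^{m_i}\bigl(\lambda_i^*(p')+O(s)\bigr).$$
This proves the first assertion, and hence disjointness. Now suppose that no $\lambda_i^*$ of any simplex vanishes at $p$. Some simplex $\triangle$ contains $\delta_sp$ along a sequence $s\to0$, and then $p\in C(\triangle)$.

(ii) Assume that $C(\triangle)$ is nonempty. Among the terms of (1) with $b_\alpha>0$, take those of least weight. The sum of their initial parts $b_\alpha\binom d\alpha(\lambda^*)^\alpha$ is positive on $C(\triangle)$. It is therefore nonzero and equals $P^*$. Each summand is positive on $C(\triangle)$ and homogeneous in $X_2,\dots,X_n$, so Euler's identity gives the second inequality. ∎

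The last lemma is classical [14]. A proof is included for the form used in Section 3.

**Lemma 4.** *Let the origin be asymptotically stable for a polynomial field $f$, with $Df(0)=J\oplus B$ in coordinates $(u,z)$. Assume that $B$ is Hurwitz, and that $J$ is either zero on $\mathbb R$ or generates rotations of $\mathbb R^2$ with frequency $\omega>0$. Then there are a polynomial $I=|u|^2+O(|X|^3)$, an integer $q\ge1$ and $a>0$ with*
$$L_fI=-a|u|^{2q+2}+O(|X|^{2q+3}).$$

*Proof.* Put $\rho=u$ if $J=0$, and $\rho=|u|^2$ otherwise. Let $L_0$ be differentiation along the linear part of $f$. It is invertible on forms of positive degree in $z$. On forms in $u$ alone it is semisimple, and its kernel is spanned by powers of $\rho$. Solving degree by degree gives a formal series $\hat\rho=\rho+(\text{higher terms})$ with
$$L_f\hat\rho=\sum_{j\ge2}a_j\rho^j .$$

Suppose first that all $a_j$ vanish. If $J=0$, write $f=(f_u,f_z)$ and solve $f_z=0$ by an analytic curve $z=\zeta(u)$. On this curve $0=L_f\hat\rho=(1+\cdots)f_u$, so the curve consists of equilibria. This contradicts asymptotic stability.

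If $J\ne0$, put $u=r(\cos\theta,\sin\theta)$ and $z=r\zeta$. This gives an analytic system
$$\dot r=O(r^2),\qquad\dot\theta=\omega+O(r),\qquad\dot\zeta=B\zeta+O(r).$$
Its return map to $\theta=0$ is analytic and has the form
$$(r,\zeta)\mapsto\bigl(r+O(r^2),\ e^{2\pi B/\omega}\zeta+O(r)\bigr).$$
By the implicit function theorem, there are analytic functions $\zeta(r)$ and $\tilde r(r)$ such that $(r,\zeta(r))$ returns to $(\tilde r(r),\zeta(r))$. The truncation of $\hat\rho$ at degree $N$ changes by $O(r^{N+1})$ during this turn. Its derivative in $r$, at fixed $\zeta$ and $\theta$, is $2r+O(r^2)$. Hence $\tilde r(r)-r=O(r^N)$ for every $N$, and so $\tilde r(r)=r$. Periodic orbits then accumulate at the origin, which is again a contradiction.

Let $a_j$ be the first nonzero coefficient, and let $\tilde\rho$ be a sufficiently long truncation of $\hat\rho$. Put $I=\tilde\rho^{\,2}$ if $J=0$, and $I=\tilde\rho$ otherwise. The lowest form of $L_fI$ is $2a_ju^{j+1}$ or $a_j|u|^{2j}$, respectively.

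On a punctured center manifold near $0$, the function $I$ is positive and $L_fI$ has the sign of this form. That sign is constant along trajectories, and $I\to0$ along them. The form is therefore negative for every $u\ne0$. Its degree is then even and at least four, which proves the claim. ∎
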